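# On the Cost of Upper-Level Noise in Bilevel Optimization: Tight Bounds under Partial Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partially stochastic bilevel optimization, gradients of the upper-level function $f$ are noisy and gradients of the lower-level function are exact. Chen, Xu and Zhang (2024) find an $\epsilon$-stationary point of the hyper-objective with $\tilde O(\kappa^6\epsilon^{-4})$ oracle calls, where $\kappa$ is the condition number. They assume a Polyak–Łojasiewicz (PL) condition on the penalty function. They also assume that $f$ is *partially* smooth: $\nabla^2_{xy}f$ and $\nabla^2_{yy}f$ are Lipschitz, but $\nabla^2_{xx}f$ need not be.

We show that the dimension-free number of noisy gradients needed for their class is $\Theta(\epsilon^{-4}+\kappa^{7/2}\epsilon^{-7/2})$. Here the Lipschitz constants, noise level and initial gap are normalized to one, $\kappa\ge4$, and $\epsilon$ is below a constant. The leading term is independent of $\kappa$, whereas $\kappa^4\epsilon^{-4}$ is known to be necessary without partial smoothness.

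More generally, fix $p\ge2$ and $r\in\{0,1,2\}$, and bound only those derivatives of $f$ of order $p+1$ that differentiate at most $r$ times in $x$. In the same regime the complexity is
$$\Theta\big(\epsilon^{-4}+\kappa^{2+\theta}\epsilon^{-3-\theta}+\kappa^{3+1/p}\epsilon^{-3-1/p}\big),\qquad \theta=\frac{p+1-r}{2p-r}.$$
The middle term gives new exponents such as $15/4$ and $11/3$. The lower bounds hold for all randomized algorithms, even when the lower-level function is a known quadratic.

## 1 Introduction

A bilevel problem evaluates an upper-level function $f$ at the minimizers of a lower-level function $g$. In terms of the hyper-objective $\varphi$, it reads
$$\min_{x\in\mathbb R^{d_x}}\varphi(x),\qquad \varphi(x)=\min_{y\in Y^*(x)}f(x,y),\qquad Y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y).$$
We seek $\hat x$ with $\mathbb E\|\nabla\varphi(\hat x)\|\le\epsilon$. We work in the *partially stochastic* setting, where $\nabla g$ is exact and $\nabla f$ is observed through noisy samples. This models, for example, a training problem on fixed data whose solution is evaluated on fresh data.

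For nonconvex-PL problems, Kwon et al. (2024) obtained the rate $\tilde O(\epsilon^{-5})$, and Chen, Xu and Zhang (2024) improved it to $\tilde O(\kappa^6\epsilon^{-4})$. The latter authors observed, in their Remark 4.1, that only the blocks $\nabla^2_{xy}f$ and $\nabla^2_{yy}f$ need to be Lipschitz. With this assumption their class contains the single-level hard instances of Arjevani et al. (2023), so the exponent $4$ is optimal.

The dependence on $\kappa$ is a separate matter. For strongly convex lower levels, Zhang et al. (2026) proved that upper-level noise costs $\tilde\Theta(\kappa^4\epsilon^{-4})$ samples when no Hessian block of $f$ is assumed Lipschitz. One might expect the same answer for the class above, since its extra smoothness does not improve the exponent of $\epsilon$. This leads to our question.

> *How far can the bound $\tilde O(\kappa^6\epsilon^{-4})$ be improved, and how does the answer depend on which derivatives of $f$ are controlled?*

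We call $f$ *$(p,r)$-smooth* if its derivatives of order $p+1$ with at most $r$ differentiations in $x$ are bounded. The assumption of Chen, Xu and Zhang is the case $(2,2)$. Our first result is a lower bound.

**Theorem 1.1 (Informal version of Theorem 3.1).** *Fix $p\ge2$ and $r\in\{0,1,2\}$. Normalize the Lipschitz constants, the noise level and the initial gap to one. For $\kappa\ge4$ and $\epsilon$ below a constant, every randomized algorithm needs*
$$\Omega\big(\epsilon^{-4}+\kappa^{2+\theta}\epsilon^{-3-\theta}+\kappa^{3+1/p}\epsilon^{-3-1/p}\big),\qquad \theta=\frac{p+1-r}{2p-r},\tag{1}$$
*samples on some high-dimensional instance with a $(p,r)$-smooth $f$ and a known quadratic $g$.*

The first and third terms come from placing a single-level hard instance entirely in $x$ or entirely in $y$. The middle term needs a new construction, which alternates between the two variables. It can exceed both other terms by a power of $\kappa$. Our second result shows that there is no further obstruction.

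**Theorem 1.2 (Informal version of Theorem 4.1).** *In the same regime, a first-order method attains (1), with no logarithmic loss, on every nonconvex-PL problem with a $(p,r)$-smooth $f$ (Assumption 2.1). It uses $\tilde O(\kappa^4\epsilon^{-2})$ exact gradients of $g$.*

For the class of Chen, Xu and Zhang, the factor $\kappa^6$ in front of $\epsilon^{-4}$ can therefore be replaced by a numerical constant. The price is a lower-order term, which we determine up to constants. Table 1 compares the bounds, and Appendix A discusses related work and the sources of our techniques.

**Table 1.** Number of noisy gradients of $f$, with the normalization of Theorem 1.1.

| Extra smoothness of $f$ | Samples | Equals $\Theta(\epsilon^{-4})$ when | Reference |
|---|---|---|---|
| $\nabla^2f$ Lipschitz | $\tilde O(\mathrm{poly}(\kappa)\epsilon^{-5})$ | – | Kwon et al. (2024) |
| $\nabla^2_{xy}f,\nabla^2_{yy}f$ Lipschitz | $\tilde O(\kappa^6\epsilon^{-4})$ | – | Chen, Xu and Zhang (2024) |
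| None ($g$ strongly convex in $y$) | $\tilde\Theta(\kappa^4\epsilon^{-4})$ | – | Zhang et al. (2026) |
| $(2,0)$: $\nabla^2_{yy}f$ Lipschitz in $y$ | $\Theta(\epsilon^{-4}+\kappa^{11/4}\epsilon^{-15/4}+\kappa^{7/2}\epsilon^{-7/2})$ | $\epsilon\lesssim\kappa^{-11}$ | This paper |
| $(2,1)$: $\nabla^2_{yy}f$ Lipschitz | $\Theta(\epsilon^{-4}+\kappa^{8/3}\epsilon^{-11/3}+\kappa^{7/2}\epsilon^{-7/2})$ | $\epsilon\lesssim\kappa^{-8}$ | This paper |
| $(2,2)$: $\nabla^2_{xy}f,\nabla^2_{yy}f$ Lipschitz | $\Theta(\epsilon^{-4}+\kappa^{7/2}\epsilon^{-7/2})$ | $\epsilon\lesssim\kappa^{-7}$ | This paper |
| $(p,2)$ with $p\ge3$ | $\Theta(\epsilon^{-4}+\kappa^{5/2}\epsilon^{-7/2}+(\kappa/\epsilon)^{3+1/p})$ | $\epsilon\lesssim\kappa^{-5}$ | This paper |

**Notations.** The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices and multilinear forms. $D_x^iD_y^jf$ is the derivative of order $i$ in $x$ and $j$ in $y$. $H^\dagger$ is the pseudo-inverse of $H$. Positive constants $c,C$, and the constants hidden in $O,\Omega,\Theta$, depend only on $p$. The value of $C$ may change between occurrences, and a tilde hides logarithms.

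## 2 Preliminaries

We begin with the two regularity notions that define the problem class.

**Definition 2.1.** A differentiable function $h$ is *$\mu$-PL* if it attains its minimum and $\|\nabla h\|^2\ge2\mu(h-\min h)$ everywhere.

**Definition 2.2.** Let $p\ge2$ be an integer and $r\in\{0,1,2\}$. A function $f$ is *$(p,r)$-smooth with constant $\rho$* if
$$\|D_x^iD_y^{p+1-i}f\|\le\rho\qquad\text{for }0\le i\le r.$$
These bounds are understood weakly: they must hold for every mollification of $f$.

**Assumption 2.1.** There are constants $\rho\ge\ell>0$, $\mu>0$ and $\Delta>0$, with $\kappa:=\ell/\mu\ge4$, such that:

- (a) for some $\bar\sigma>0$, the function $\sigma f(x,\cdot)+g(x,\cdot)$ is $\mu$-PL for every $x$ and every $\sigma\in[0,\bar\sigma]$;
- (b) $\|\nabla_yf\|\le\ell$, and $\nabla f$, $\nabla g$ and $\nabla^2g$ are $\ell$-Lipschitz;
- (c) $f$ is $(p,r)$-smooth with constant $\rho$;
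- (d) $\varphi(0)-\inf\varphi\le\Delta$.

Assumption 4.1 of Chen, Xu and Zhang (2024) implies (a)–(c) with $(p,r)=(2,2)$, the same $\ell$ and $\kappa$, and $\rho=\max\{\rho_f,\ell\}$. Here $\rho_f$ is their Lipschitz constant for $\nabla^2_{xy}f$ and $\nabla^2_{yy}f$. Conversely, our hard instances for $(2,2)$ satisfy their assumption with $\rho_f=\rho$. Lemma C.1 shows that $\varphi$ is differentiable under (a) and (b).

**Assumption 2.2.** We have $f=\mathbb E_\xi F(\cdot\,;\xi)$. For some $M>0$ and at every point, $\mathbb E\nabla F=\nabla f$ and $\mathbb E\|\nabla F-\nabla f\|^2\le M^2$.

A *sample* is one evaluation of $\nabla F(x,y;\xi)$ with a fresh, independent $\xi$. A randomized algorithm chooses its queries and its output as measurable functions of its random seed, the problem constants and the previous answers. The dimensions are unrestricted.

Our bounds are stated in terms of
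$$\mathsf N(\epsilon)=\frac{\ell\Delta M^2}{\epsilon^4}\Big(1+\kappa^3\gamma^{\frac1{2p-r}}+\kappa^4\gamma^{\frac1p}\Big),\qquad \gamma=\min\Big\{1,\ \frac\rho\ell\Big(\frac{\epsilon}{\ell\kappa}\Big)^{p-1}\Big\}.\tag{2}$$
For $\rho=\ell=\Delta=M=1$ and $\epsilon\le1$, this is the expression in (1). When $\rho$ is so large that $\gamma=1$, it has the order $\kappa^4\epsilon^{-4}$ found by Zhang et al. (2026). Since $\gamma$ is nondecreasing in $\epsilon$,
$$\mathsf N(\epsilon)\le k^4\,\mathsf N(k\epsilon)\qquad\text{for }k\ge1.\tag{3}$$

Dividing $f,g,F,\mu,\rho,\Delta,M,\epsilon$ by $\ell$ preserves $\kappa$ and $\mathsf N$. **In the constructions, lemmas and proofs we take $\ell=1$ and $\epsilon\le1$.** Define two accuracies and two lengths:
$$\epsilon_x=\epsilon,\qquad \epsilon_y=\epsilon/\kappa,\qquad a=\epsilon_y\gamma^{-\frac1{2p-r}},\qquad b=\epsilon_y\gamma^{-\frac1p}.$$
From $\epsilon_y^{p-1}\le\gamma\le1$ and $p\le2p-r\le2p$ we obtain
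$$\epsilon_y\le a\le b\le\min\{1,\,a^2/\epsilon_y\},\qquad \mathsf N(\epsilon)=\frac{\Delta M^2}{\epsilon^3}\Big(\frac1\epsilon+\frac{\kappa^2}a+\frac{\kappa^3}b\Big).\tag{4}$$

The hyper-gradient can amplify an error in $\nabla_yf$ by $\kappa$, so this block is needed to accuracy $\epsilon_y$. The lengths $a$ and $b$ will be the distances, in $x$ and in $y$, over which it can be extrapolated to that accuracy.

## 3 Negative Results for Partially Smooth Upper-Level Functions

Section 3.1 constructs a chain with two kinds of coordinates. Section 3.2 embeds it in a bilevel problem in three ways, one for each term of (4).

### 3.1 A Chain Can Pass through Almost Linear Coordinates

In the chain of Carmon et al. (2020), each coordinate must cross a threshold before the next one becomes visible. Smoothness in $y$ forces thresholds in $y$ to be wide, which limits the number of links. Thresholds in $x$ can be narrow, but a signal in $\nabla_xf$ is $\kappa^2$ times cheaper to detect.

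We combine the advantages of the two variables. The thresholds will lie in $x$. Consecutive thresholds will communicate through a coordinate of $y$ that enters almost linearly.

Fix a smooth nondecreasing $\Psi:\mathbb R\to[0,2]$ that equals $0$ on $(-\infty,1/72]$ and $2$ on $[1/36,\infty)$. For $S\ge1$, let
$$\pi_S(z)=z\big/\sqrt{1+\|z\|^2/S^2}.$$
Take unit vectors $u_1,v_1,\dots,u_n,v_n\in\mathbb R^d$. For $w=(w_1,\dots,w_n)$ and $z=(z_1,\dots,z_n)$ in $(\mathbb R^d)^n$, put
$$s_0=1,\qquad s_i=\langle u_i,\pi_1(w_i)\rangle,\qquad t_i=\langle v_i,\pi_S(z_i)\rangle.$$
For $\lambda>0$ define
$$\Gamma(w,z)=\sum_{i=1}^n\big[\Psi(s_{i-1})t_i+t_is_i+7\Psi(s_i)\big],$$
$$\Phi(w,z)=\sqrt{1+\lambda\|w\|^2}+\sqrt{1+\lambda\|z\|^2}-\lambda\Gamma(w,z).$$

**Lemma 3.1.** *There is a numerical constant $c_0\in(0,1/23]$ such that the following hold whenever $\lambda n\le c_0$.*

- *(a) $\Phi(0)-\inf\Phi\le23\lambda n$.*
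- *(b) If $s_n\le1/36$, then $\|\nabla\Phi(w,z)\|>\lambda/36$.*
- *(c) $\|D_w^iD_z^j\Phi\|\le C(\lambda^{(i+j)/2}+\lambda S^{1-j})$ for $2\le i+j\le p+1$. Moreover $\|\nabla_z\Phi\|\le C\sqrt\lambda$, and if $S=1$ then $\|\nabla_w\Phi\|\le C\sqrt\lambda$.*

The parameter $S$ trades smoothness in $w$ for smoothness in $z$. Parts (a) and (b) do not depend on it.

### 3.2 Three Embeddings Give the Three Terms

Write $x=(x',x'')$, where $x''$ has the dimension of $y$, and let
$$g(x,y)=\frac1\kappa\|y\|^2-\frac12\langle x'',y\rangle,\qquad\text{so that}\qquad y^*(x)=\frac\kappa4x''.\tag{5}$$
Set $f=c\,\Phi(w,z)$, with a small constant $c$, length $n=\lfloor c_0\Delta/\lambda\rfloor$, and one of the following substitutions.

| Instance | Variables | $S$ | $\lambda$ | Signal $\varsigma$ |
|---|---|---|---|---|
| I | $(w,z)=x'/\epsilon$ | $1$ | $\epsilon^2$ | $\epsilon$ |
| II (used if $a\ge\epsilon$) | $w=x'/a,\ \ z=y/(\kappa a)$ | $a/\epsilon$ | $\epsilon a$ | $\epsilon_y$ |
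| III | $(w,z)=y/b$ | $1$ | $\epsilon_yb$ | $\epsilon_y$ |

In each row, $\varsigma$ is $\lambda$ divided by the length scale of $z$. It is the size of the gradient signal that reveals the next direction $v_i$. We choose the noise so that each link takes $\Omega(M^2/\varsigma^2)$ samples on average. The resulting counts $nM^2/\varsigma^2$ have the orders of the three terms in (4).

**Theorem 3.1.** *For each integer $p\ge2$ there is $c_p>0$ with the following property. Let $r\in\{0,1,2\}$, $\kappa\ge4$, $\rho\ge\ell\ge\Delta$, $M>0$ and $0<\epsilon\le c_p\Delta$. For every randomized algorithm that draws at most $c_p\mathsf N(\epsilon)$ samples, there is an instance satisfying Assumptions 2.1 and 2.2 on which*
$$\mathbb E\|\nabla\varphi(\hat x)\|>\epsilon.$$
*In this instance $g$ is quadratic and strongly convex in $y$, and it may be given to the algorithm in full.*

The proof is in Appendix B. The product $t_is_i$ has no flat region near zero, so its exact gradient can leak directions far ahead in the chain. We suppress this leak with a second, rarer random event, whose contribution to the variance can be made arbitrarily small.

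**Remark 3.1.** Instance II limits changes to the assumption of Chen, Xu and Zhang in both directions. Use the normalization of Table 1.

- Weakening it to $(2,1)$ or $(2,0)$ increases the complexity. For $(2,0)$ and $\epsilon=\kappa^{-7}$, the outer terms of (1) equal $\kappa^{28}$ and the middle term equals $\kappa^{29}$.
- Strengthening it to $(p,2)$, for any fixed $p$, cannot remove the term $\kappa^{5/2}\epsilon^{-7/2}$.

## 4 Positive Results for Nonconvex-PL Bilevel Problems

We now match the lower bound. At any $y\in Y^*(x)$, the hyper-gradient is
$$\nabla\varphi(x)=\nabla_xf(x,y)+J^\top\nabla_yf(x,y),\qquad J=-\big(\nabla^2_{yy}g(x,y)\big)^\dagger\nabla^2_{yx}g(x,y).\tag{6}$$
Products with $J^\top$ require only gradients of $g$. We therefore spend samples on tracking $\nabla_xf$ and $\nabla_yf$ separately, each to its own accuracy.

### 4.1 The Mixed Derivative Is Hölder Continuous

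Even for $r=0$, smoothness in $y$ gives some control of the mixed Hessian block.

**Lemma 4.1.** *Let $f\in C^\infty$ be $(p,r)$-smooth with constant $\rho$, and let $\|\nabla^2f\|\le1$. For any two points $P,P'$,*
$$\|\nabla^2_{xy}f(P)-\nabla^2_{xy}f(P')\|\le C\big(\rho\|P-P'\|^{p-1}\big)^{\frac1{p+1-r}}.$$

We exploit this through gradient transport, which corrects a moving average by querying at extrapolated points (Arnold et al., 2019; Cutkosky and Mehta, 2020; He, 2024).

Let $L_0,\dots,L_{p-1}$ be the Lagrange basis for the nodes $q_i=i/(p-1)$. For $\beta\in(0,1]$, define
$$c_i(\beta)=\frac{L_i(\beta)-(1-\beta)L_i(0)}\beta.$$
These weights satisfy $|c_i(\beta)|\le C$. Let $\circ\in\{x,y\}$. To *transport* an estimate $m_\circ$ of $\nabla_\circ f$ from a point $P$ to a point $P^+$, set $W=(P^+-P)/\beta_\circ$ and update
$$m_\circ\leftarrow(1-\beta_\circ)m_\circ+\beta_\circ\sum_{i=0}^{p-1}c_i(\beta_\circ)\,\widehat\nabla_\circ f(P+q_iW).\tag{7}$$
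Each $\widehat\nabla_\circ f$ is an average of $B_\circ$ fresh samples.

### 4.2 Achieving the Optimal Sample Complexity

The method uses two deterministic subroutines, analyzed in Lemmas C.2 and C.3. The routine $\mathrm{GD}(x,y)$ runs gradient descent with unit step on $g(x,\cdot)$ from $y$, until the gradient norm is at most $\tau$. The routine $\mathrm{Jac}(x,y,m)$ approximates $J^\top m$ using $O(K)$ gradients of $g$. The parameters are
$$\eta=\frac\epsilon{4\kappa^3},\qquad T=\Big\lceil\frac\Delta{\eta\epsilon}\Big\rceil,\qquad K=\Big\lceil\kappa\log\frac{2\kappa}\epsilon\Big\rceil,\qquad \tau=\frac\epsilon{24\kappa K^2},$$
$$\beta_x=4\eta\Big(\frac1\epsilon+\frac\kappa a\Big),\qquad \beta_y=4\eta\Big(\frac1a+\frac\kappa b\Big),\qquad B_\circ=\Big\lceil\frac{\beta_\circ M^2}{\epsilon_\circ^2}\Big\rceil.$$
We have $\tau\le\eta$, and (4) gives $\beta_x,\beta_y\le2/\kappa<1$.

> **Algorithm 1** (Blockwise gradient transport)
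>
> 1. Set $x_0=0$ and $y_0=\mathrm{GD}(0,0)$.
> 2. For $\circ\in\{x,y\}$, let $m_\circ$ be the average of $\lceil M^2/\epsilon_\circ^2\rceil$ samples of $\nabla_\circ F$ at $(x_0,y_0)$.
> 3. For $t=0,\dots,T-1$:
>    - Set $G_t=m_x+\mathrm{Jac}(x_t,y_t,m_y)$.
>    - Set $x_{t+1}=x_t-\eta G_t/\|G_t\|$, with $x_{t+1}=x_t$ if $G_t=0$.
>    - Set $y_{t+1}=\mathrm{GD}(x_{t+1},y_t)$.
>    - Transport $m_x$ and $m_y$ from $(x_t,y_t)$ to $(x_{t+1},y_t)$, and then to $(x_{t+1},y_{t+1})$.
> 4. Return $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold. Let $0<\epsilon\le\min\{\ell,\Delta\}$ and $R=\mathrm{dist}(0,Y^*(0))$. Run Algorithm 1 on the normalized problem with accuracy $c\epsilon/\ell$, for a small enough constant $c$. Then $\mathbb E\|\nabla\varphi(\hat x)\|\le\epsilon$. The algorithm uses*
$$O\Big(\mathsf N(\epsilon)+\frac{\ell\Delta\kappa^3}{\epsilon^2}\Big)\ \text{samples}\quad\text{and}\quad O\Big(\frac{\ell\Delta\kappa^4}{\epsilon^2}\log\frac{\ell\kappa}\epsilon+\kappa\log(2+R)\Big)\ \text{gradients of }g.$$
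*If also $\epsilon\le M^2/\ell$, the number of samples is $O(\mathsf N(\epsilon))$.*

Theorems 3.1 and 4.1 show that the optimal sample complexity is $\Theta(\mathsf N(\epsilon))$ whenever $\Delta\le\ell$ and $\epsilon\le c\min\{\Delta,M^2/\ell\}$. This range of accuracies does not shrink with $\kappa$ or $\rho$.

**Remark 4.1.** The bound of Chen, Xu and Zhang counts calls to both oracles. For $(2,2)$ with the normalization of Table 1, our $g$-gradient count is also $O(\mathsf N(\epsilon))$ when $R$ is bounded and $\epsilon^{3/2}\log(\kappa/\epsilon)\le\kappa^{-1/2}$. In that range the total count is optimal too. Their bound depends on $\rho_f$ only logarithmically. Ours depends on it polynomially until $\gamma=1$, but $\mathsf N(\epsilon)$ never exceeds $3\ell\Delta M^2\kappa^4\epsilon^{-4}$.

## 5 Conclusions and Future Works

We determined the dimension-free cost of upper-level noise for $(p,r)$-smooth nonconvex-PL bilevel problems, in the range of parameters stated after Theorem 4.1. With the other constants fixed and $\epsilon$ small enough, these problems need only a constant factor more samples than single-level problems. The conditioning of the lower level enters through two lower-order terms, one of which comes from the interaction of the two variables.

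Two cases remain open. For very small noise, the additive term in Theorem 4.1 dominates and our bounds do not match. Our lower bound also assumes $\Delta\le\ell$. It would further be interesting to know whether the middle term persists in fixed dimension.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. COLT, 2020.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, N. Le Roux. Reducing the variance in online optimization by transporting past gradients. NeurIPS, 2019.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2026 version.
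- L. Chen, J. Li, E. M. Chayti, J. Zhang. Faster gradient methods for highly-smooth stochastic bilevel optimization. arXiv:2509.02937, 2025.
- L. Chen, J. Xu, J. Zhang. On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis. COLT, 2024. arXiv:2301.00712.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.
- Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
- C. He. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv preprint, 2024.
- H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML-PKDD, 2016.
- J. Kwon, D. Kwon, S. Wright, R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. ICLR, 2024.
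- H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.
- S. M. Nikol'skii. *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer, 1975.
- L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633, 2026.

## Appendix A. Related Works

The closest result is that of Zhang et al. (2026). For strongly convex lower levels and unit constants, they prove the complexity $\tilde\Theta(\kappa^{7/2}\epsilon^{-2}+\kappa^4\sigma_f^2\epsilon^{-4}+\kappa^{11}\sigma_g^2\epsilon^{-6})$, where $\sigma_f$ and $\sigma_g$ are the two noise levels. Their algorithm already separates the estimation of $\nabla f$ from the lower-level computation, and reuses an estimate over several steps. They do not assume that any Hessian block of $f$ is Lipschitz. Our work determines what their upper-noise term becomes under partial smoothness.

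Higher-order smoothness in $y$ has been used to reduce the cost of *lower-level* noise. Chen, Li, Chayti and Zhang (2025) obtain $\tilde O(\epsilon^{-4-2/p})$, and Pan and Yang (2026) prove that this exponent is optimal. Gu et al. (2026) prove a lower bound of order $\epsilon^{-6}$ under the basic smoothness assumptions. These lower bounds require noise in $\nabla g$.

Our construction takes threshold chains, hidden random directions and soft projections from Carmon et al. (2020). Rare revealing events and smooth progress indicators come from Arjevani et al. (2023), who proved the first term of (1). Arjevani et al. (2020) proved the single-level bound $\Omega(\epsilon^{-7/2})$ for Lipschitz Hessians, formally for zero-respecting methods. Instance III is a rescaling of that type of bound. Chains that alternate between two variables appear in Li et al. (2021). Amplification by an ill-conditioned quadratic lower level appears in Chen, Ji and Zhang (2026) and Zhang et al. (2026). The new ingredients here are the almost linear links with a free scale $S$ and the masking of their leak, which together yield Instance II.

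For $p=2$, update (7) is the implicit gradient transport of Arnold et al. (2019). Cutkosky and Mehta (2020) combined it with normalized steps, and He (2024) used several extrapolations for higher-order smooth single-level problems. We apply it to each gradient block and each variable separately. Lemma 4.1 is an anisotropic embedding of a classical kind (Nikol'skii, 1975), which we prove in order to obtain dimension-free constants. Lemma C.1 is essentially due to Kwon et al. (2024) and Chen, Xu and Zhang (2024). We include a proof because our assumptions on $f$ can be weaker than theirs.

## Appendix B. Proof of Theorem 3.1

We first show that, at an almost stationary point, a block under a positive force must have moved along its hidden direction.

**Lemma B.1.** *Let $S\ge1$, $\omega\in[1/2,1]$, $h\ge0$, $0<\vartheta\le1/6$ and $\|u\|=1$. Suppose that*
$$\|\omega w-hD\pi_S(w)u\|\le\vartheta\qquad\text{and}\qquad s:=\langle u,\pi_S(w)\rangle\le\vartheta.$$
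*Then $h<6\vartheta$.*

*Proof.* Let $\varrho=\sqrt{1+\|w\|^2/S^2}$. Then $D\pi_S(w)=\varrho^{-1}I-S^{-2}\varrho^{-3}ww^\top$, a matrix of norm at most one. Taking inner products with $u$ and with $w$ gives
$$\Big|\omega\varrho s-\frac h\varrho\Big(1-\frac{s^2}{S^2}\Big)\Big|\le\vartheta,\qquad \omega\|w\|^2\le\frac{hs}{\varrho^2}+\vartheta\|w\|.$$
Since $|s|<S$, the first inequality implies $s\ge-2\vartheta$. Hence $s^2\le1/9$, and the same inequality yields
$$h\le\tfrac98\varrho(\varrho\vartheta+\vartheta)\le\tfrac94\varrho^2\vartheta.$$
The second inequality now gives $\frac12\|w\|^2\le\frac1{16}+\frac16\|w\|$, so $\|w\|\le1$. Thus $\varrho^2\le2$ and $h\le\frac92\vartheta$. ∎

**Proof of Lemma 3.1.** Let $C_0=8+14\|\Psi'\|_\infty$ and $c_0=3/(4C_0^2)$.

(a) We have $\Phi(0)=2$ and $\Gamma\le3\sqrt n\|z\|+14n$. For $0\le k\le1$,
$$\inf_{t\ge0}\big(\sqrt{1+t^2}-kt\big)=\sqrt{1-k^2}\ge1-k^2.$$
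Taking $k=3\sqrt{\lambda n}$ gives $\Phi\ge2-23\lambda n$.

(b) Suppose $\|\nabla\Phi\|\le\lambda/36$. Put $\omega_z=(1+\lambda\|z\|^2)^{-1/2}$, define $\omega_w$ in the same way, and let $t_{n+1}=0$. Then
$$\lambda^{-1}\nabla_{z_i}\Phi=\omega_zz_i-h_iD\pi_S(z_i)v_i,\qquad h_i=\Psi(s_{i-1})+s_i\in[-1,3],$$
$$\lambda^{-1}\nabla_{w_i}\Phi=\omega_ww_i-h_i'D\pi_1(w_i)u_i,\qquad h_i'=t_i+\Psi'(s_i)(t_{i+1}+7).$$
The first line gives $\omega_z\|z\|\le4\sqrt n$. Therefore
$$\omega_z^2=1-\lambda\omega_z^2\|z\|^2\ge1-16\lambda n\ge1/4.$$
Applying that line to one block gives $|t_i|\le\|z_i\|\le2(3+1/36)<7$. It follows that $h_i'\ge t_i$ and $|h_i'|\le C_0-1$. The second line then gives $\omega_w\|w\|\le C_0\sqrt n$, and so $\omega_w\ge1/2$ as well.

We show by induction that $s_i>1/36$ for all $i$. This holds for $s_0=1$. If $s_{i-1}>1/36$, then $h_i\ge1$, and Lemma B.1 with $\vartheta=1/6$ forces $t_i>1/6$. Hence $h_i'>1/6$, and Lemma B.1 with $\vartheta=1/36$ forces $s_i>1/36$. The case $i=n$ proves (b).

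(c) The function $\sqrt{1+\|w\|^2}$ is the Euclidean norm of $(1,w)$. By homogeneity, its derivatives of each order $m\ge1$ are bounded. The bound is dimension-free, because a point and $m$ directions span at most $m+1$ dimensions. So the square roots in $\Phi$ have $m$th derivatives of norm at most $C\lambda^{m/2}$.

The map $\pi_1$ is the gradient of the same function, and $\pi_S(z)=S\pi_1(z/S)$. Hence $\|D^js_i\|\le C$ and $\|D^jt_i\|\le CS^{1-j}$ for $0\le j\le p+1$. Each of the $3n$ terms of $\Gamma$ therefore has $D_w^iD_z^j$ bounded by $CS^{1-j}$.

Each term involves at most two blocks, and each block occurs in at most three terms. For $i+j\ge2$, Cauchy–Schwarz in two of the arguments of the multilinear form bounds the whole sum by $CS^{1-j}$.

Finally, $\|\nabla_z\Gamma\|\le3\sqrt n$, and $\|\nabla_w\Gamma\|\le C\sqrt n$ when $S=1$. The first-order bounds follow from $\lambda\sqrt n\le\sqrt\lambda$. ∎

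Next we define the noise. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. For $0<\delta<1/200$, let
$$A=\sum_{i=1}^n\Psi(s_{i-1})\,t_i\,\chi(t_i/\delta)\prod_{m=i}^n\chi(200s_m),\qquad Z=\sum_{i=1}^nt_is_i\,\chi(t_i/\delta)\chi(s_i/\delta).$$
For $\alpha\in(0,1]$, let $\xi_A$ and $\xi_Z$ be independent Bernoulli variables with means $\alpha$ and $\alpha/n$. With $\xi=(\xi_A,\xi_Z)$, define
$$\Phi_\xi=\Phi-\lambda\Big(\frac{\xi_A}\alpha-1\Big)A-\lambda\Big(\frac{n\xi_Z}\alpha-1\Big)Z.$$
Then $\mathbb E\Phi_\xi=\Phi$ and $\mathbb E\nabla\Phi_\xi=\nabla\Phi$. Write $\Phi_\xi^{[j]}$ for the same formula with $s_m=t_m=0$ for all $m>j$. This function does not depend on the directions $u_m,v_m$ with $m>j$.

**Lemma B.2.** *The following hold.*

- *(a) $\|\nabla_zA\|\le C$ and $\|\nabla_wA\|+\|\nabla Z\|\le C\sqrt n\,\delta$.*
- *(b) If $\xi_Z=0$, then $\Phi_\xi=\Phi_\xi^{[j+\xi_A]}$ on the open set $U_j=\{|s_m|,|t_m|<\delta\text{ for all }j<m\le n\}$.*

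*Proof.* (a) The $i$th term of $A$ vanishes near a point unless $s_{i-1}\ge1/72$ and $|s_m|\le1/100$ for every $m\ge i$. At most one index satisfies both conditions. For that term, the derivative in $t_i$ is $O(1)$. Each derivative in an $s_m$ is $O(\delta)$, because $|t_i\chi(t_i/\delta)|\le2\delta$. Every partial derivative of $Z$ in $s_i$ or $t_i$ is also $O(\delta)$. The claim follows from $\|D\pi_1\|,\|D\pi_S\|\le1$.

(b) Consider the $i$th term of $\Gamma+(\xi_A/\alpha-1)A-Z$ on $U_j$. For $i>j$, all its cutoffs equal one and $\Psi(s_i)=0$, so it equals $(\xi_A/\alpha)\Psi(s_{i-1})t_i$. This vanishes unless $i=j+1$ and $\xi_A=1$. For $i\le j$, indices $m>j$ enter only through the factors $\chi(200s_m)=1$. Setting $s_m=t_m=0$ for $m>j+\xi_A$ therefore changes no term. ∎

**Proof of Theorem 3.1.** Let $\ell=1$, so that $\Delta\le1\le\rho$. We work with $\epsilon\le c_0\Delta$, prove hardness at a constant multiple of $\epsilon$, and rescale at the end.

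Take $g$ from (5), and let $f=c\Phi$ and $F=c\Phi_\xi$ under one of the substitutions of Section 3.2. By (4), $\lambda\le\epsilon$ in each instance. Hence $n\ge c_0\Delta/(2\lambda)$ and $\lambda n\le c_0$.

*Step 1: regularity.* We apply Lemma 3.1(c) in each instance.

In Instance I, the Hessian of $f/c$ is bounded by $C\lambda/\epsilon^2=C$. All derivatives involving $y$ vanish. This includes every derivative in Definition 2.2, since $p+1-r\ge1$.

In Instance II, put $q=a/\epsilon_y\ge1$, so that $\kappa aS=aq$ and $\lambda S=a^2$. Since $\epsilon\le a$,
$$c^{-1}\|D_x^iD_y^jf\|\le C\,\frac{\lambda^{(i+j)/2}+\lambda S^{1-j}}{a^i(\kappa a)^j}\le C\big(1+a^{2-i-j}q^{-j}\big).$$
For $i+j=2$ this is at most $C$. For $i+j=p+1$ and $i\le r$,
$$a^{1-p}q^{-j}=\epsilon_y^{1-p}q^{-(2p-i)}\le\epsilon_y^{1-p}q^{-(2p-r)}=\epsilon_y^{1-p}\gamma\le\rho.$$
Also $c^{-1}\|\nabla_yf\|\le C\sqrt\lambda/(\kappa a)\le C$.

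In Instance III, $f$ depends only on $y$, and $\sqrt\lambda/b\le1$. The first derivative of $f/c$ is bounded by $C$. For $2\le m\le p+1$, its $m$th derivative is bounded by $C(1+\epsilon_yb^{1-m})$. This is at most $C$ for $m=2$. For $m=p+1$ it is at most $C\rho$, since $\epsilon_yb^{-p}=\epsilon_y^{1-p}\gamma\le\rho$.

Choose $c\le1$ so small that, in all three instances, $\nabla_yf$ and each Hessian block are bounded by $1/4$, and the derivatives in Definition 2.2 by $\rho/4$. For $(p,r)=(2,2)$, this makes $\nabla^2_{xy}f$ and $\nabla^2_{yy}f$ jointly $\rho$-Lipschitz.

The Hessian of $g$ is constant, with norm at most $2/\kappa+1/2\le1$. For $0\le\sigma\le1/\kappa$, the function $\sigma f+g$ is $(1/\kappa)$-strongly convex in $y$, and hence $(1/\kappa)$-PL. Lemma 3.1(a) bounds the initial gap by $23c_0\Delta\le\Delta$. Assumption 2.1 follows.

*Step 2: the hyper-gradient.* In the three instances, $\varphi/c$ equals
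$$\Phi(x'/\epsilon),\qquad \Phi\big(x'/a,\ x''/(4a)\big),\qquad \Phi\big(\kappa x''/(4b)\big),$$
respectively. In each case Lemma 3.1(b) gives
$$s_n\le1/36\ \text{ at }(x,y^*(x))\quad\Longrightarrow\quad\|\nabla\varphi(x)\|>c\epsilon/144.\tag{8}$$

*Step 3: the variance.* Set $\alpha=\min\{1,\varsigma^2/M^2\}$. By independence of the two coins and Lemma B.2(a),
$$\mathbb E\|\nabla F-\nabla f\|^2\le c^2\lambda^2\Big(\frac{1-\alpha}\alpha\|\nabla_{(x,y)}A\|^2+\frac n\alpha\|\nabla_{(x,y)}Z\|^2\Big)\le Cc^2\frac{1-\alpha}\alpha\varsigma^2+\Lambda\delta^2.$$
Here $\Lambda$ depends on $n,\alpha,\lambda$ and the length scales. It does not depend on $\delta$, $d$, the hidden directions or the query point.

The first term is at most $Cc^2M^2$, which is at most $M^2/2$ after decreasing $c$. Now fix $\delta$ so that $\Lambda\delta^2\le M^2/2$. Assumption 2.2 then holds for every $d$.

*Step 4: slow progress.* Consider an algorithm that makes $N\le n/(8\alpha)$ queries, adding dummy queries if it stops early. Regard $(\hat x,y^*(\hat x))$ as query $N+1$. Draw all $u_i,v_i$ independently and uniformly from the unit sphere of $\mathbb R^d$. Let $(\xi_A^k,\xi_Z^k)$ be the coins of query $k$, and let $j_k=\xi_A^1+\dots+\xi_A^k$, with $j_0=0$.

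Define a simulated run, with the same seed and coins, that answers query $k$ with the gradient of $c\,\Phi^{[j_k]}_{(\xi_A^k,0)}$. Condition on the seed and all coins. Simulated query $k$ then depends only on directions with index at most $j_{k-1}$. For $m>j_{k-1}$, independence gives $\mathbb Es_m^2\le1/d$ and $\mathbb Et_m^2\le S^2/d$ at this query.

By Markov's inequality and a union bound, simulated query $k$ lies in $U_{j_{k-1}}$ for every $k\le N+1$, except with probability at most
$$\frac{2n(N+1)S^2}{d\delta^2}.$$
Choose $d$ so that this is at most $1/8$. The probability that some $\xi_Z^k$ equals one is at most $N\alpha/n\le1/8$. By Markov's inequality, $\mathbb P(j_N\ge n)\le N\alpha/n\le1/8$.

With probability at least $5/8$, none of these three events occurs. Lemma B.2(b) and induction on $k$ then show that the real and simulated runs coincide. Moreover $j_N<n$, so $|s_n|<\delta$ at the output. By (8),
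$$\mathbb E\|\nabla\varphi(\hat x)\|\ge\frac58\cdot\frac{c\epsilon}{144}>\frac{c\epsilon}{240}.$$
This is an average over the directions, so it holds for some fixed choice of them.

*Step 5: counting.* We have $n/\alpha\ge c_0\Delta M^2/(2\lambda\varsigma^2)$. In Instances I, II and III, the quantity $1/(\lambda\varsigma^2)$ equals
$$\frac1{\epsilon^4},\qquad\frac{\kappa^2}{\epsilon^3a},\qquad\frac{\kappa^3}{\epsilon^3b},$$
respectively. Instance II is unavailable only when $a<\epsilon$. In that case (4) gives $b\le a^2/\epsilon_y<\kappa a$, so the third quantity exceeds the second.

The best available instance therefore has $n/(8\alpha)\ge c_0\mathsf N(\epsilon)/48$. Apply this conclusion with $240\epsilon/c$ in place of $\epsilon$, and use (3). ∎

## Appendix C. Proof of Theorem 4.1

We use two standard facts. First, a $\mu$-PL function $h$ with Lipschitz gradient satisfies the error bound
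$$\|\nabla h(y)\|\ge\mu\,\mathrm{dist}(y,\arg\min h)\tag{9}$$
(Karimi et al., 2016, Theorem 2). Second, the Landau–Kolmogorov inequality states that if $\phi\in C^k(\mathbb R)$ and $\phi^{(k)}$ are bounded, where $k\ge1$, then
$$\|\phi'\|_\infty\le C_k\|\phi\|_\infty^{1-1/k}\|\phi^{(k)}\|_\infty^{1/k}.\tag{10}$$
Throughout, $\ell=1$ and $\mu=1/\kappa$.

**Lemma C.1.** *Let $y\in Y^*(x)$. Put $H=\nabla^2_{yy}g(x,y)$, $V=\nabla^2_{yx}g(x,y)\in\mathbb R^{d_y\times d_x}$ and $J=-H^\dagger V$. Then the nonzero eigenvalues of $H$ lie in $[1/\kappa,1]$, $HJ=-V$, and $\|J\|\le\kappa$. Formula (6) holds, and for every $u$,*
$$|\varphi(x+u)-\varphi(x)-\langle\nabla\varphi(x),u\rangle|\le2\kappa^3\|u\|^2.$$

*Proof.* We first show that $f(x,\cdot)$ is constant on $Y^*(x)$. Let $y,y'\in Y^*(x)$ and $0<\sigma\le\bar\sigma$. By (9), $\sigma f(x,\cdot)+g(x,\cdot)$ has a minimizer $y_\sigma$ within distance $\kappa\sigma$ of $y$. Comparing its value with the value at $y'$ gives $f(x,y_\sigma)\le f(x,y')$. Let $\sigma\to0$, and then exchange $y$ and $y'$.

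We have $0\preceq H\preceq I$. If $v$ is a unit eigenvector with eigenvalue $h>0$, the PL inequality at $y+tv$ gives $h^2t^2\ge\mu ht^2+o(t^2)$. So $h\ge\mu$, and therefore $\|J\|\le\kappa$.

By (9), for $t>0$ there is $y_t\in Y^*(x+tu)$ with $\|y_t-y\|\le\kappa t\|u\|$. Any limit point $v$ of $(y_t-y)/t$ as $t\downarrow0$ solves $Hv+Vu=0$. Thus the range of $V$ lies in the range of $H$, and $HJ=-V$.

Taylor's theorem now gives $\|\nabla_yg(x+u,y+Ju)\|\le\kappa^2\|u\|^2$. By (9), the point $y+Ju$ is within $\kappa^3\|u\|^2$ of $Y^*(x+u)$. Since $f(x+u,\cdot)$ is $1$-Lipschitz and constant on that set,
$$|\varphi(x+u)-f(x+u,y+Ju)|\le\kappa^3\|u\|^2.$$
Finally, $f(x+u,y+Ju)$ differs from $\varphi(x)+\langle\nabla_xf+J^\top\nabla_yf,u\rangle$ by at most $\kappa^2\|u\|^2$. This proves both (6) and the stated inequality. ∎

The next two lemmas concern the deterministic subroutines.

**Lemma C.2.** *Let $G=\|\nabla_yg(x,y)\|$. The routine $\mathrm{GD}(x,y)$ moves $y$ by at most $2\kappa G$ and uses $O(\kappa\log(2+\kappa G/\tau))$ gradients.*

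*Proof.* Let $E_k$ be the optimality gap and $G_k$ the gradient norm at step $k$. Smoothness and the PL inequality give $E_k-E_{k+1}\ge G_k^2/2\ge\mu E_k$. Hence $G_k^2\le2E_k\le\kappa(1-\mu)^kG^2$, which bounds the number of steps. Moreover, before the routine stops,
$$\sqrt{E_k}-\sqrt{E_{k+1}}\ge\frac{G_k^2}{4\sqrt{E_k}}\ge\frac{\sqrt{2\mu}}4G_k.$$
Summing and using $\sqrt{E_0}\le G/\sqrt{2\mu}$ gives $\sum_kG_k\le2\kappa G$. ∎

To define $\mathrm{Jac}(x,y,m)$, let $\mathsf D(0)=0$ and
$$\mathsf D(w)=\frac{\|w\|}\tau\Big[\nabla g\Big(x,y+\tau\frac w{\|w\|}\Big)-\nabla g(x,y)\Big],$$
with blocks $\mathsf D_x$ and $\mathsf D_y$. Starting from $w_0=0$, iterate $w_{k+1}=w_k-\mathsf D_y(w_k)-m$ and return $\mathsf D_x(w_K)$.

**Lemma C.3.** *Suppose $\|\nabla_yg(x,y)\|\le\tau$. Let $\bar y$ be a nearest point of $Y^*(x)$ to $y$, and define $H,V,J$ at $(x,\bar y)$. Then*
$$\|\mathrm{Jac}(x,y,m)-J^\top m\|\le\epsilon\|m\|.$$

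*Proof.* By (9), $\|y-\bar y\|\le\kappa\tau$. The Lipschitz continuity of $\nabla^2g$ therefore gives
$$\|\mathsf D(w)-(V^\top w,Hw)\|\le2\kappa\tau\|w\|.$$
Since $\|I-H\|\le1$, we get $\|w_{k+1}\|\le(1+2\kappa\tau)\|w_k\|+\|m\|$. As $2\kappa\tau K\le1$, this implies $\|w_k\|\le3K\|m\|$ for $k\le K$.

Hence $w_K$ is within $6\kappa\tau K^2\|m\|$ of $\bar w=-\sum_{k<K}(I-H)^km$. The output is then within $12\kappa\tau K^2\|m\|=\epsilon\|m\|/2$ of
$$V^\top\bar w=-J^\top H\bar w=J^\top m-J^\top(I-H)^Km.$$
The range of $J$ lies in the range of $H$, so $\|(I-H)^KJ\|\le\kappa\exp(-K/\kappa)\le\epsilon/2$. ∎

We turn to the estimation of $\nabla f$.

**Proof of Lemma 4.1.** Let $\delta=\|P-P'\|>0$. Fix unit directions $u$ in the $x$-space and $v$ in the $y$-space, viewed as vectors in the joint space. We bound $|\partial_u\partial_vf(P)-\partial_u\partial_vf(P')|$.

*Case $r=2$.* For any point $P''$ and any unit direction $u'$ in the joint space, let $\phi(t)=\partial_{u'}\partial_uf(P''+tv)$. Then $|\phi|\le1$ and $|\phi^{(p-1)}|\le2\rho$. By (10), $|\phi'|\le C\rho^{1/(p-1)}$. So $\partial_u\partial_vf$ is Lipschitz with this constant.

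*Case $r=1$.* Let $\phi(t)=\partial_uf(P+tv)-\partial_uf(P'+tv)$. Then $|\phi|\le\delta$ and $|\phi^{(p)}|\le2\rho$. By (10), $|\phi'(0)|\le C(\rho\delta^{p-1})^{1/p}$.

*Case $r=0$.* Choose numbers $k_0,\dots,k_p$ with $\sum_jk_j\Pi(j)=\Pi'(0)$ for every polynomial $\Pi$ of degree at most $p$. For $h>0$, put
$$Q_h=h^{-1}\sum_{j=0}^pk_jf(\,\cdot+jhv).$$
Taylor's theorem gives $|Q_h-\partial_vf|\le C\rho h^p$. The bound on $\nabla^2f$ gives $\|\nabla^2Q_h\|\le C/h$. Applying (10) with $k=2$ on every line yields
$$\|\nabla Q_h-\nabla Q_{h/2}\|\le C\sqrt{\rho h^{p-1}}.$$
Since $f$ is smooth, $\nabla Q_h\to\nabla\partial_vf$ pointwise as $h\to0$. Summing over $h,h/2,h/4,\dots$ gives $\|\nabla Q_h-\nabla\partial_vf\|\le C\sqrt{\rho h^{p-1}}$. Therefore
$$\|\nabla\partial_vf(P)-\nabla\partial_vf(P')\|\le C\Big(\frac\delta h+\sqrt{\rho h^{p-1}}\Big).$$
The choice $h=(\delta^2/\rho)^{1/(p+1)}$ finishes the proof. ∎

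**Lemma C.4.** *At the start of each iteration $t$ of Algorithm 1, for $\circ\in\{x,y\}$,*
$$\mathbb E\|m_\circ-\nabla_\circ f(x_t,y_t)\|\le C\epsilon_\circ.$$

*Proof.* For a vector-valued function $\phi$ on $[0,1]$, define
$$\mathcal E_\beta\phi=(1-\beta)\phi(0)+\beta\sum_ic_i(\beta)\phi(q_i)-\phi(\beta).$$
By the definition of the weights, $\mathcal E_\beta\phi=\sum_iL_i(\beta)\phi(q_i)-\phi(\beta)$. This vanishes on polynomials of degree less than $p$. If $\phi(0)=0$, the defining formula gives $\|\mathcal E_\beta\phi\|\le C\beta\sup\|\phi'\|$. Consequently, for every polynomial $\Pi$ of degree less than $p$,
$$\|\mathcal E_\beta\phi\|\le C\beta\sup_{[0,1]}\|\phi'-\Pi'\|.\tag{11}$$

Consider one application of (7), and let $\phi(s)=\nabla_\circ f(P+sW)$. We claim that
$$\|\mathcal E_{\beta_\circ}\phi\|\le C\beta_\circ\epsilon_\circ.\tag{12}$$
For fixed $P$ and $W$, this inequality involves only values of $\nabla f$. By mollification, we may assume $f\in C^\infty$ while proving it.

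Each move in $x$ has length at most $\eta$. Since $\|\nabla_yg(x_{t+1},y_t)\|\le\tau+\eta\le2\eta$, Lemma C.2 bounds each move in $y$ by $4\kappa\eta$. The choice of $\beta_\circ$ then leaves three cases.

1. *$m_x$ moves in $x$.* Here $\|W\|\le\epsilon$. Take $\Pi=0$ in (11).
2. *$m_y$ moves in $y$.* Here $\|W\|\le b$. If $\gamma=1$, then $b=\epsilon_y$ and we take $\Pi=0$. Otherwise $\gamma=\rho\epsilon_y^{p-1}$, and we take the Taylor polynomial of degree $p-1$. The supremum in (11) is then at most $\rho b^p=\epsilon_y$.
3. *$m_x$ moves in $y$, or $m_y$ moves in $x$.* Here $\|W\|\le a$. If $\gamma=1$, then $a=\epsilon_y$ and we take $\Pi=0$. Otherwise we take the Taylor polynomial of degree one. By Lemma 4.1, the supremum is at most
$$Ca\big(\rho a^{p-1}\big)^{\frac1{p+1-r}}=C\big(\rho a^{2p-r}\big)^{\frac1{p+1-r}}=C\epsilon_y.$$

Since $\epsilon_y\le\epsilon_x$, this proves (12).

Let $e_k$ be the error of $m_\circ$ after $k$ transports. Then
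$$e_{k+1}=(1-\beta_\circ)e_k+\mathcal E_{\beta_\circ}\phi_k+\beta_\circ\zeta_k,$$
where $\zeta_k$ is the weighted sampling error in (7). Each segment is fixed before its samples are drawn. Hence the $\zeta_k$ are martingale differences, with $\mathbb E\|\zeta_k\|^2\le CM^2/B_\circ$. Also $\mathbb E\|e_0\|\le\epsilon_\circ$. Unrolling the recursion, and using (12) and the orthogonality of the $\zeta_k$, gives
$$\mathbb E\|e_k\|\le\epsilon_\circ+C\epsilon_\circ+\sqrt{C\beta_\circ M^2/B_\circ}\le C\epsilon_\circ.\qquad∎$$

**Proof of Theorem 4.1.** We first run the algorithm with accuracy $\epsilon\le\min\{1,\Delta\}$. Let $e_x,e_y$ be the tracking errors at iteration $t$. Apply (6) at a nearest point of $Y^*(x_t)$ to $y_t$, which lies within distance $\kappa\tau$. Since $\|m_y\|\le1+\|e_y\|$, Lemma C.3 gives
$$\|G_t-\nabla\varphi(x_t)\|\le\|e_x\|+\kappa\|e_y\|+(1+\kappa)\kappa\tau+\epsilon(1+\|e_y\|).$$
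By Lemma C.4, the right-hand side has expectation at most $C\epsilon$.

Lemma C.1 and the normalized step give
$$\varphi(x_{t+1})\le\varphi(x_t)-\eta\|\nabla\varphi(x_t)\|+2\eta\|G_t-\nabla\varphi(x_t)\|+2\kappa^3\eta^2.$$
Summing over $t$ and taking expectations, we obtain
$$\mathbb E\|\nabla\varphi(\hat x)\|\le\frac\Delta{\eta T}+C\epsilon+2\kappa^3\eta\le C\epsilon.$$

Since $\Delta\ge\epsilon$, we have $T\le2\Delta/(\eta\epsilon)=8\Delta\kappa^3/\epsilon^2$. The number of samples is at most
$$C\Big(\frac{\kappa^2M^2}{\epsilon^2}+T(B_x+B_y)\Big)\le C\Big[\frac{\kappa^2M^2}{\epsilon^2}+T+\frac{\Delta M^2}{\epsilon^3}\Big(\frac1\epsilon+\frac\kappa a+\frac{\kappa^2}a+\frac{\kappa^3}b\Big)\Big].$$
By (4), the last term in the brackets is at most $2\mathsf N(\epsilon)$, and $\mathsf N(\epsilon)\ge\Delta M^2\kappa^3/\epsilon^3$. The latter inequality absorbs the first term. It also absorbs $T$ when $\epsilon\le M^2$.

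By Lemma C.2 and the definition of $\mathrm{Jac}$, each iteration uses $O(\kappa\log(\kappa/\epsilon))$ gradients of $g$. Since $\|\nabla_yg(0,0)\|\le R$, the initialization uses $O(\kappa\log(\kappa/\epsilon)+\kappa\log(2+R))$ more.

Finally, replace $\epsilon$ by $c\epsilon$, apply (3), and undo the normalization. ∎
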